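# LEARNING THE BEST UNBIASED CLIENT SAMPLING PROCEDURE: NEAR-MINIMAX REGRET FOR NONNEGATIVE WEIGHTS AND AN EXPECTED BUDGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive unbiased client sampling in federated learning tunes the probabilities of a procedure that is fixed beforehand, such as independent sampling. The procedure can matter far more than its probabilities, because the errors of jointly sampled clients can cancel. We determine, up to logarithmic factors, the cost of learning the procedure itself.

Our benchmark is the best unbiased procedure in hindsight, with arbitrary dependence and arbitrary nonnegative weights, that contacts at most $K$ of $N$ clients on average and at most $m$ at a time. Taking $m=N$ removes the second restriction. For bounded updates, we give a sampler with expected budget $K$ whose regret in cumulative variance over $T$ rounds is $\tilde{\mathcal O}\big((Nm)^{1/3}T^{2/3}/K^{4/3}\big)$. With $\kappa\le K/4$ extra clients per round on average, the regret is $\tilde{\mathcal O}(Nm/\kappa^2)$.

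The minimum of these two rates and the trivial rate $T/K$ is also a lower bound for all such samplers. This holds for uniform client weights when $m>200$, $K\le cN$ and $\kappa\le cK$, where $c$ is a universal constant. Our sampler occasionally contacts all clients and needs exponential computation on the server.

## 1 INTRODUCTION

Federated learning (FL) minimizes a weighted average of $N$ client objectives,

$$\min_{x\in\mathbb R^d} f(x):=\sum_{i=1}^N\lambda_if_i(x),\qquad \lambda_i>0,\quad \sum_i\lambda_i=1 .$$

In each round of FedAvg (McMahan et al., 2017), the server hears from a few clients and estimates the average of all local updates. The variance of this estimate enters the convergence rate directly.

---

**Algorithm 1** FedAvg with a general unbiased sampler

For $t=1,\dots,T$:

1. The server draws a client set $S^t$ and weights $w^t\ge0$ supported on $S^t$, with $\mathbb E[w^t]=\lambda$.
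2. Each client $i\in S^t$ trains locally from $x^t$ and uploads its update $g_i^t$.
3. The server sets $x^{t+1}=x^t-\eta_g\sum_iw_i^tg_i^t$ and revises its sampling procedure.

---

A line of work reduces this variance by learning sampling probabilities from the uploaded updates (Salehi et al., 2017; Borsos et al., 2018; El Hanchi & Stephens, 2020; Zhao et al., 2021). Zeng et al. (2023) pointed out that the *procedure* that turns probabilities into a sample matters too. They argued for independent sampling, and gave the regret bound $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$ for their K-Vib sampler against the best independent probabilities.

Independent sampling minimizes a variance bound that depends only on the norms of the updates. It need not minimize the variance. When the updates are mixtures of a few sources, a dependent procedure can have variance zero. We therefore ask whether a server can learn the best procedure of any form from the uploaded updates alone, and at what cost.

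**A sampler that competes with every procedure.** We propose K-Mes, a sampler based on a multiscale entropy. Its benchmark includes the unbiased forms of independent, clustered, stratified, determinantal and balanced sampling. The benchmark's weights must be nonnegative, but they may be unbounded and may depend on the whole sample (Theorem 3.3). If negative weights are allowed, sublinear regret is impossible (Proposition E.1).

**A matching lower bound.** In the parameter range stated in the abstract, the regret of K-Mes is optimal up to logarithms in all of $N,m,K,\kappa,T$ (Theorem 4.1). For large $T$ the rates are as follows.

| Benchmark | Sampler's expected budget | Regret |
|---|---|---|
| Independent sampling (K-Vib) | $K$ | $\tilde{\mathcal O}(N^{1/3}T^{2/3}/K^{4/3})$ |
| All procedures with at most $K$ clients | $K$ | $\tilde\Theta(N^{1/3}T^{2/3}/K)$ |
| All procedures with $K$ clients on average | $K$ | $\tilde\Theta(N^{2/3}T^{2/3}/K^{4/3})$ |
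| All procedures with $K$ clients on average | $K+\kappa$ | $\tilde\Theta(N^2/\kappa^2)$ |

**Consequences for federated optimization.** For smooth objectives and bounded updates, FedAvg with K-Mes has the sampling error of the best procedure on its own trajectory, up to a vanishing term (Corollary 3.4).

## 2 PRELIMINARIES

We first define general sampling procedures and then formulate the problem of learning one. Throughout, $1\le K\le m\le N$ are integers and $\Lambda:=\ln(3NT)$.

### 2.1 UNBIASED SAMPLING PROCEDURES AND THEIR VARIANCE

**Definition 2.1** (Procedure). A *procedure* $\mu$ is the law of a pair $(S,w)$, where $S\subseteq[N]$, the vector $w\in\mathbb R_{\ge0}^N$ vanishes outside $S$, and $\mathbb E[w]=\lambda$. Its *cost* is $\mathbb E|S|$. With $\bar g^t:=\sum_i\lambda_ig_i^t$, its variance in round $t$ is

$$\mathbb V_t(\mu):=\mathbb E_{w\sim\mu}\Big\|\sum_iw_ig_i^t-\bar g^t\Big\|^2 .$$

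We write $\mathcal U(K,m)$ for the set of procedures with cost at most $K$ and $|S|\le m$ almost surely.

When only $w$ is specified, $S$ is its support. The following classical consequence of Carathéodory's theorem shows how much dependence can gain.

**Lemma 2.2** (Dependence can remove the variance). *Suppose $g_i^t=\sum_{c=1}^ra_{ic}h_c^t$, where each $a_i$ is a fixed probability vector and $r\le K$. Then one procedure in $\mathcal U(K,K)$ has variance zero in every round. In contrast, if $\lambda$ is uniform and all $\|g_i^t\|\ge\sigma$, then independent sampling with inverse-probability weights and cost at most $K$ has variance at least $\sigma^2(1/K-1/N)$.*

**Remark.** Exact gradients have this form when every client's data distribution is a mixture of $r$ sources. Tuning independent probabilities can therefore leave a gap of order $T/K$ to the best procedure.

### 2.2 LEARNING THE PROCEDURE ONLINE

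A *sampler with surplus* $\kappa\ge0$ chooses in round $t$ a procedure $\pi_t$ of cost at most $K+\kappa$, using its past observations. It draws $(S^t,w^t)\sim\pi_t$ with fresh randomness and then observes $g_i^t$ for $i\in S^t$. The cap $m$ applies only to the benchmark.

**Assumption 2.3** (Bounded, non-anticipating updates). *We have $\|g_i^t\|\le1$. The updates of round $t$ may depend on the past and on local randomness, but not on the server's draw in round $t$.*

A norm bound $G$ multiplies all regret bounds by $G^2$. The regret is

$$\mathrm{Regret}(T):=\mathbb E\Big[\sum_{t=1}^T\mathbb V_t(\pi_t)-\inf_{\mu\in\mathcal U(K,m)}\sum_{t=1}^T\mathbb V_t(\mu)\Big].$$

Averaging $K$ independent draws from $\lambda$ has variance at most $1/K$, so regret $T/K$ is always achievable.

## 3 METHODOLOGY OF THE K-MES SAMPLER

There are two obstacles. A good procedure may use huge weights with tiny probability, and the space of procedures has infinite dimension. We address them in turn.

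Fix an exploration budget $z\in[1/T,K/4]$ and set

$$\gamma=\frac z{40m},\qquad\eta=\frac\gamma{320},\qquad J=\lceil2\log_2(2T)\rceil,\qquad A=\frac{4608J^2}{\eta}.$$

### 3.1 A POLYTOPE THAT DOMINATES EVERY PROCEDURE

Define the *scale* of a weight vector by $s(w):=1+\sum_iw_i$. Every procedure has $\mathbb E[s]=2$.

Let $\mathcal W$ be the finite set of vectors $w\ge0$ whose coordinates are multiples of $1/(NT)$ and whose scale is at most $1/\eta$. Let $\mathcal P$ be the polytope of procedures supported on $\mathcal W$ with cost at most $K+z/2$. For $a\ge0$, define the *inflated variance*

$$\ell_t^a(\mu):=\mathbb E_{w\sim\mu}\Big[\big(1+a\eta s(w)\big)\Big\|\sum_iw_ig_i^t-\bar g^t\Big\|^2\Big].$$

It is linear in $\mu$, and $\ell^0_t=\mathbb V_t$.

**Lemma 3.1** (Domination). *For every $\mu\in\mathcal U(K,m)$ there is $\mu'\in\mathcal P$ such that $\ell_t^3(\mu')\le\mathbb V_t(\mu)+1/T$ for all updates of norm at most one.*

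**Remark.** A little extra budget both bounds the weights and pays for the inflation. The inflation will absorb the second-order term that normally produces $\sqrt T$ regret.

### 3.2 FOLLOWING THE LEADER WITH MULTISCALE ENTROPY

Given $\mu\in\mathcal P$, draw $w$ from the probability distribution $\nu(w):=s(w)\mu(w)/2$. Given $w$, draw independent symbols $I_1,I_2,\dots\in\{0,\dots,N\}$ with

$$\Pr(I=0)=1/s(w),\qquad\Pr(I=i)=w_i/s(w).$$

Let $P_j(\mu)$ be the law of $(s(w),I_1,\dots,I_{2^j})$, which is linear in $\mu$. This experiment only defines a regularizer and involves no communication.

Let $H$ be Shannon entropy in nats, and let $\Delta(P,Q):=\sum_y(P(y)-Q(y))^2/(P(y)+Q(y))$. Define

$$\mathcal H(\mu):=\sum_{j=1}^J2^{-j}H\big(P_j(\mu)\big),\qquad D(\mu,\mu'):=\sum_{j=1}^J2^{-j}\Delta\big(P_j(\mu),P_j(\mu')\big).$$

The scale takes at most $NT/\eta$ values, and $1/\eta\le12800NT$. Hence

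$$0\le\mathcal H(\mu)\le\bar H:=\ln(NT/\eta)+J\ln(N+1)=\mathcal O(\Lambda^2).\tag1$$

Despite this small range, the entropy controls the variance of the whole procedure.

**Lemma 3.2** (Comparison). *Let $\varepsilon=100\sqrt J/(\eta T)$. For all $\mu,\mu'\in\mathcal P$, all $a\in\{0,1,2\}$ and all updates of norm at most one,*

$$\ell_t^a(\mu)\le\ell_t^{a+1}(\mu')+A\,D(\mu,\mu')+\varepsilon .$$

---

**Algorithm 2** K-Mes sampler

**Input:** $N,K,m,T$ and a surplus $\kappa\in[0,K/4]$.

Let $z_0=(\Lambda^4NmK^2/T)^{1/3}$. If $z_0>K/4$, average $K$ independent draws from $\lambda$ in every round.

Otherwise set $z=\max\{\kappa,z_0\}$, $\beta=z/(2N)$ and $\theta=2(z-\kappa)/K$. For $t=1,\dots,T$:

1. Compute $\mu_t\in\arg\min_{\mu\in\mathcal P}\big\{\sum_{\tau<t}b_\tau\ell^1_\tau(\mu)-2A\mathcal H(\mu)\big\}$.
2. Choose one of three actions.
   - With probability $\beta$, contact all clients, use $w=\lambda$, and set $b_t=1$.
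   - With probability $\theta$, sample independently with $p_i=\min\{1,K\lambda_i/2\}$ and weights $\lambda_i/p_i$, and set $b_t=0$.
   - Otherwise draw $w\sim\mu_t$ and set $b_t=0$.

---

**Theorem 3.3** (Regret against every procedure). *Under Assumption 2.3, for any client weights $\lambda$ and any $0\le\kappa\le K/4$, K-Mes is a sampler with surplus $\kappa$, and*

$$\mathrm{Regret}(T)\le C\min\Big\{\frac TK,\ \ \Lambda^{4/3}\frac{(Nm)^{1/3}T^{2/3}}{K^{4/3}},\ \ \Lambda^4\frac{Nm}{\kappa^2}\Big\}$$

*for a universal constant $C$. The last term is omitted when $\kappa=0$.*

**Remark.** The full rounds supply the feedback. The independent rounds use at most half the budget, which pays for exploration when the surplus is too small. The bound does not depend on the model dimension $d$.

### 3.3 CONVERGENCE OF FEDAVG WITH K-MES

**Corollary 3.4** (Non-convex convergence). *Let $f$ be $L$-smooth with $f(x^1)-\inf f\le F$, and let $\eta_g\le1/L$. Under Assumption 2.3, Algorithm 1 with K-Mes satisfies*

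$$\frac1T\sum_{t}\mathbb E\|\nabla f(x^t)\|^2\le\frac{2F}{\eta_gT}+\frac1T\sum_t\mathbb E\|\bar g^t-\nabla f(x^t)\|^2+L\eta_g\Big(V^*+\frac{\mathrm{Regret}(T)}T\Big),$$

*where $V^*:=\mathbb E\inf_{\mu\in\mathcal U(K,m)}\frac1T\sum_t\mathbb V_t(\mu)$ and the regret is bounded by Theorem 3.3.*

**Remark.** The middle term is the error of local training, which is present under full participation too. For exact gradients in the mixture model of Lemma 2.2, both this term and $V^*$ vanish. With $m=K$, $\kappa=K/4$ and $\eta_g=1/L$, the bound becomes $\big(2LF+\tilde{\mathcal O}(N/K)\big)/T$. The server does not need to know the mixtures.

## 4 OPTIMALITY OF THE REGRET

**Theorem 4.1** (Lower bound). *There is a universal constant $c>0$ with the following property. Let $\lambda$ be uniform, $m>200$, $K\le cN$ and $0\le\kappa\le cK$. For every $T$ and every sampler with surplus $\kappa$, some fixed sequence of scalar updates in $[-1,1]$ gives*

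$$\mathrm{Regret}(T)\ge c\min\Big\{\frac TK,\ \ \frac{(Nm)^{1/3}T^{2/3}}{K^{4/3}},\ \ \frac{Nm}{\kappa^2}\Big\}.$$

**Remark.** In the hard instance, many clients are silent except in rare rounds. In those rounds, each of $\Theta(N)$ clients almost cancels a hidden set of $\Theta(m)$ others. Finding these sets requires $\Omega(Nm)$ bits, and each useful response carries $\mathcal O(1)$ bits. Every query spent on the search is taken from clients that are never silent.

## 5 CONCLUSION AND FUTURE WORK

Under an expected budget, the best nonnegative unbiased sampling procedure can be learned from bounded uploaded updates. Relative to the K-Vib bound for independent probabilities, competing with all procedures of size at most $m$ costs a factor $m^{1/3}$, up to logarithms. In the range of Theorem 4.1 this factor is necessary. One extra client per round on average makes the dependence on $T$ polylogarithmic.

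K-Mes solves a convex program of exponential size, so efficient versions for structured benchmarks are a natural next step. We also leave open the tight rate when the sampler itself has a hard cap. Appendix E.2 gives an upper bound in that setting for weights that sum to one.

# Appendices

## A RELATED WORK

**Online variance reduction.** Salehi et al. (2017), Borsos et al. (2018), El Hanchi & Stephens (2020), Zhao et al. (2021) and Zeng et al. (2023) learn probabilities within a prescribed procedure. Borsos et al. (2019) learn a mixture of finitely many supplied distributions, which may be distributions over minibatches. We know of no earlier minimax regret bound against all nonnegative unbiased procedures.

**Sampling procedures.** Horváth & Richtárik (2019) and Chen et al. (2020) optimize norm-based variance bounds, which leads to independent sampling. Dependent alternatives include clustered sampling (Fraboni et al., 2021), determinantal sampling (Zhang et al., 2017), balanced sampling (Deville & Tillé, 2004; Hasler et al., 2026) and Carathéodory recombination (Hayakawa et al., 2022). Linear unbiased estimators with sample-dependent weights go back to Godambe (1955).

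**Techniques.** Our proofs use several known ideas.

- Learning from occasional full observations is label-efficient prediction (Cesa-Bianchi et al., 2005).
- Lemma 3.2 combines Maurey's sampling argument (Pisier, 1981) with chaining. Gaillard & Gerchinovitz (2015) used chaining in an online algorithm, and Srebro et al. (2010) proved related small-loss bounds for smooth losses.
- Adding a correction to the loss to cancel a stability term appears, for example, in Chen et al. (2021).
- The auxiliary sequence in Appendix C.3 follows Nemirovski et al. (2009).
- Hard instances with nearly constant strata appear in the lower bound of Carpentier & Munos (2012).

## B AUXILIARY LEMMAS

**Lemma B.1.** *Let $\hat x$ be the average of $n$ i.i.d. vectors of norm at most one with mean $x$. For $J\ge1$, we have $\Pr\big(\|\hat x-x\|>3\sqrt{J/n}\big)\le4^{-J}$.*

*Proof.* We have $\mathbb E\|\hat x-x\|\le n^{-1/2}$. Changing one vector changes the norm by at most $2/n$. By McDiarmid's inequality, the norm exceeds its mean by $2\sqrt{J/n}$ with probability at most $e^{-2J}$. $\square$

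**Lemma B.2.** *For distributions $P,Q$ on a finite set, a function $\varphi$ and $u>0$,*

$$2H\big(\tfrac{P+Q}2\big)-H(P)-H(Q)\ge\tfrac12\Delta(P,Q),\tag2$$

$$\mathbb E_P\varphi-\mathbb E_Q\varphi\le\frac{\mathbb E_P\varphi^2+\mathbb E_Q\varphi^2}{4u}+u\,\Delta(P,Q).\tag3$$

*Proof.* Inequality (2) is known (Topsøe, 2000). At each point write $P=p(1+t)$ and $Q=p(1-t)$. The point contributes $p[(1+t)\ln(1+t)+(1-t)\ln(1-t)]\ge pt^2$ to the left side, and $pt^2$ to the right side.

For (3), sum the pointwise inequality $\varphi(P-Q)\le\varphi^2(P+Q)/(4u)+u(P-Q)^2/(P+Q)$. $\square$

**Lemma B.3.** *Let $\psi_1,\dots,\psi_T$ be linear functions on $\mathcal P$, and let $B>0$. Let $\mu_t$ minimize $\Psi_t:=\sum_{\tau<t}\psi_\tau-2B\mathcal H$ over $\mathcal P$. Then for every $\mu\in\mathcal P$,*

$$\sum_{t=1}^T\big[\psi_t(\mu_{t+1})+B\,D(\mu_t,\mu_{t+1})\big]\le\sum_{t=1}^T\psi_t(\mu)+2B\bar H .$$

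*Proof.* By the minimality of $\mu_t$ and (2),

$$\Psi_t(\mu_{t+1})-\Psi_t(\mu_t)\ge\Psi_t(\mu_{t+1})+\Psi_t(\mu_t)-2\Psi_t\big(\tfrac{\mu_t+\mu_{t+1}}2\big)\ge B\,D(\mu_t,\mu_{t+1}).$$

So the $t$-th summand is at most $\Psi_{t+1}(\mu_{t+1})-\Psi_t(\mu_t)$. The sum is at most $\Psi_{T+1}(\mu)-\Psi_1(\mu_1)$, and (1) finishes the proof. $\square$

Ties among minimizers are always broken by smallest Euclidean norm.

**Proof of Lemma 2.2.** The set $\{w\ge0:\sum_iw_ia_i=\sum_i\lambda_ia_i\}$ is a bounded polytope containing $\lambda$. Its vertices have at most $r$ nonzero coordinates, and each vertex gives the exact average in every round. Writing $\lambda$ as a convex combination of vertices defines the procedure.

Independent sampling has variance $N^{-2}\sum_i(1/p_i-1)\|g_i^t\|^2$, and $\sum_i1/p_i\ge N^2/K$. $\square$

## C DETAILED PROOFS OF THE UPPER BOUNDS

### C.1 DOMINATION: PROOF OF LEMMA 3.1

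We merge part of the mass at each weight vector with mass at a vector of small scale, and then round. The construction does not depend on the updates.

**Merging.** Let $p=\mu(s>20)$. Since $\mathbb E_\mu s=2$, we have $p\le1/10$. Let $\mu^\circ$ be $\mu$ conditioned on $s\le20$. For a vector $w$ of scale $s$, put

$$q=\min\{1,\gamma s\},\qquad u=2\max\{1,\gamma s\},\qquad\text{so that }qu=2\gamma s .$$

For each pair $(w,w^\circ)$, take mass $q$ from $w$ and mass $q(u-1)$ from $w^\circ$, both in units of $\mu(dw)\mu^\circ(dw^\circ)$. Place the combined mass $qu$ at their barycenter

$$w'=w/u+(1-1/u)w^\circ .$$

The mass left in place is $(1-q)\mu-\omega\mu^\circ$, where $\omega:=\mathbb E_\mu[q(u-1)]\le4\gamma$. This is a nonnegative measure: since $\gamma\le1/40$, on $\{s\le20\}$ we have $q+\omega/(1-p)\le25\gamma\le1$.

Call the resulting measure $\hat\mu$. Merging preserves total mass and mean, so $\hat\mu$ is a procedure. The mass left in place has scale below $1/\gamma$, and merged vectors have scale at most $1/(2\gamma)+20\le1/\gamma$. The merged vectors have total mass $4\gamma$ and at most $2m$ nonzero coordinates. Thus $\hat\mu$ has cost at most $K+8\gamma m\le K+z/2$.

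**The variance decreases.** Fix the updates, and write $y=\sum_iw_ig_i^t-\bar g^t$. We may assume that $V:=\mathbb E_\mu\|y\|^2$ is finite. Let $\Gamma:=\mathbb E_\mu[q\|y\|^2]$. Since $s\ge1$, we have $\Gamma\ge\gamma V$.

Because $\mathbb E_\mu y=0$, the mean $\bar y$ of $y$ under $\mu^\circ$ equals $-\mathbb E_\mu[y\mathbf 1_{s>20}]/(1-p)$. By Cauchy–Schwarz,

$$\|\bar y\|^2\le pV/(1-p)^2\le V/8 .$$

Each merge lowers the second moment of $y$ by $q(1-1/u)\|y-y^\circ\|^2\ge\frac q2\|y-y^\circ\|^2$. The average of $\|y-y^\circ\|^2$ over $w^\circ$ is at least $\|y-\bar y\|^2\ge\frac12\|y\|^2-\|\bar y\|^2$. Using $\mathbb E_\mu q\le2\gamma$, we obtain

$$\mathbb E_{\hat\mu}\|y\|^2\le V-\frac\Gamma4+\frac{\gamma V}8\le V-\frac\Gamma8 .$$

**The decrease pays for the inflation.** Consider $\mathbb E_{\hat\mu}[\gamma s\|y\|^2]$. The mass left in place contributes at most $\Gamma$. The merged mass has $\gamma s\le1$, so by convexity it contributes at most

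$$\Gamma+\omega\,\mathbb E_{\mu^\circ}\|y\|^2\le\Gamma+4\gamma\cdot\tfrac{10}9V\le5.5\,\Gamma .$$

Since $6\eta=6\gamma/320$ and $6\cdot6.5/320\le1/8$, we conclude that

$$\mathbb E_{\hat\mu}\big[(1+6\eta s)\|y\|^2\big]\le V.\tag4$$

**Rounding.** Round the coordinates independently and without bias to adjacent multiples of $1/(NT)$. Let $\mu'$ be the resulting law. Supports do not grow. The scale grows by at most one, so it at most doubles and stays below $1/\eta$. Hence $\mu'\in\mathcal P$.

Rounding adds at most $1/(4NT^2)$ to the conditional second moment of $y$. Together with (4) and $1+6\eta s\le2$, this gives $\ell_t^3(\mu')\le V+1/T$. $\square$

### C.2 COMPARISON: PROOF OF LEMMA 3.2

Drop the index $t$ and put $g_0:=-\bar g$. In the experiment of Section 3.2, the vectors $g_{I_1},g_{I_2},\dots$ are i.i.d. given $w$. They have norm at most one and mean

$$x=\frac1s\Big(\sum_iw_ig_i-\bar g\Big).$$

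Let $\phi(s)=2s\big(1+(a+\frac12)\eta s\big)$, which is at most $8s$. Let $h(\mu)=2\,\mathbb E_\nu[s^2\|x\|^2]$. Then

$$\ell^{a+1/2}(\mu)=\mathbb E_\nu\big[\phi(s)\|x\|^2\big],\qquad\ell^{b}(\mu)=\ell^0(\mu)+b\,\eta\,h(\mu)\quad\text{for all }b\ge0.\tag5$$

**A telescoping decomposition.** For $0\le j\le J$, let $\hat x_j$ be the average of the first $2^j$ sampled vectors. Put

$$\tau_j=3\sqrt{J2^{-j}},\qquad r_j=\max\{\|\hat x_j\|-\tau_j,\,0\}.$$

Then $r_0=0$ and $0\le r_j\le1$. By Lemma B.1, given $w$, with probability at least $1-4^{-J}$ we have

$$\|x\|-2\tau_j\le r_j\le\|x\|.\tag6$$

For $1\le j\le J$, let $\varphi_j:=\phi(s)(r_j^2-r_{j-1}^2)$. This is a function of $(s,I_1,\dots,I_{2^j})$, and the function does not depend on $\mu$. The sum of the $\varphi_j$ is $\phi(s)r_J^2$. By (5), (6) and $s\le1/\eta$,

$$\Big|\ell^{a+1/2}(\mu)-\sum_{j=1}^J\mathbb E_{P_j(\mu)}\varphi_j\Big|\le\frac8\eta\big(4\tau_J+4^{-J}\big).\tag7$$

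**Second moments.** When (6) holds at both $j$ and $j-1$, we have $|r_j^2-r_{j-1}^2|\le4\|x\|\tau_{j-1}$. Therefore

$$\mathbb E\big[(r_j^2-r_{j-1}^2)^2\mid w\big]\le288J2^{-j}\|x\|^2+2\cdot4^{-J}.$$

Multiplying by $\phi(s)^2\le64s^2$ and averaging over $w$ gives

$$\mathbb E_{P_j(\mu)}\varphi_j^2\le9216J2^{-j}h(\mu)+128\cdot4^{-J}/\eta^2.\tag8$$

**Summing the levels.** Apply (3) to $\varphi_j$, $P_j(\mu)$ and $P_j(\mu')$ with $u=A2^{-j}$. Insert (8), sum over $j$, and use (7) for both procedures. This gives

$$\ell^{a+1/2}(\mu)-\ell^{a+1/2}(\mu')\le\frac\eta2\big(h(\mu)+h(\mu')\big)+A\,D(\mu,\mu')+\frac{64\tau_J+16\cdot4^{-J}+2^{-J}}\eta .$$

The last term is at most $200\sqrt J\,2^{-J/2}/\eta\le\varepsilon$. By (5), moving the two $h$ terms to the left turns the left side into $\ell^a(\mu)-\ell^{a+1}(\mu')$. $\square$

### C.3 REGRET: PROOF OF THEOREM 3.3

The choice of $z_0$ gives

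$$\frac{z_0T}{K^2}=\frac{\Lambda^4Nm}{z_0^2}=\Lambda^{4/3}\frac{(Nm)^{1/3}T^{2/3}}{K^{4/3}}.\tag9$$

If $z_0>K/4$, the regret is at most $T/K$. By (9) and $\kappa<z_0$, this is at most four times each of the other two terms of the theorem. So assume $z_0\le K/4$. Then $1/T\le z\le K/4$, and $\mathcal P$ is nonempty by Lemma 3.1.

**Validity.** We have $\beta+\theta\le1$, and each of the three actions is unbiased with nonnegative weights. The cost is at most

$$\beta N+\theta K/2+(1-\theta)(K+z/2)\le K+z-\theta K/2=K+\kappa .$$

The full action has variance zero, and the independent action has variance at most $2/K$. Hence

$$\mathbb V_t(\pi_t)\le\ell_t^0(\mu_t)+2\theta/K.\tag{10}$$

**The observed rounds.** Apply Lemma B.3 with $\psi_t=b_t\ell_t^1$ and $B=A$, and apply Lemma 3.2 with $a=0$. For every $\mu\in\mathcal P$,

$$\sum_tb_t\ell_t^0(\mu_t)\le\sum_tb_t\ell_t^1(\mu)+2A\bar H+\varepsilon\sum_tb_t.\tag{11}$$

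**From observed rounds to all rounds.** The best procedure in hindsight can depend on the coins $b_t$, so we need a bound that is uniform in $\mu$. For the analysis only, let $\tilde\mu_t$ be the sequence of Lemma B.3 with

$$\psi_t=\beta\ell_t^3-b_t\ell_t^1,\qquad B=2A .$$

Write $D_t=D(\tilde\mu_t,\tilde\mu_{t+1})$. Since $D$ is symmetric, Lemma 3.2 gives both

$$\ell_t^3(\tilde\mu_{t+1})\ge\ell_t^2(\tilde\mu_t)-AD_t-\varepsilon\qquad\text{and}\qquad\ell_t^1(\tilde\mu_{t+1})\le\ell_t^2(\tilde\mu_t)+AD_t+\varepsilon .$$

Thus $\psi_t(\tilde\mu_{t+1})+2AD_t\ge(\beta-b_t)\ell_t^2(\tilde\mu_t)-(\beta+b_t)\varepsilon$. By Lemma B.3, for every $\mu\in\mathcal P$,

$$\sum_tb_t\ell_t^1(\mu)\le\beta\sum_t\ell_t^3(\mu)+4A\bar H+\sum_t(b_t-\beta)\ell_t^2(\tilde\mu_t)+\varepsilon\sum_t(\beta+b_t).\tag{12}$$

**Conclusion.** Inequalities (11) and (12) hold on every sample path. Combine them, minimize over $\mu$, and take expectations. The coin $b_t$ has mean $\beta$ and is independent of $(\mu_t,\tilde\mu_t,g^t)$. Dividing by $\beta$ yields

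$$\mathbb E\sum_t\ell_t^0(\mu_t)\le\mathbb E\min_{\mu\in\mathcal P}\sum_t\ell_t^3(\mu)+\frac{6A\bar H}\beta+3T\varepsilon .$$

Lemma 3.1 and (10) now give

$$\mathrm{Regret}(T)\le\frac{6A\bar H}\beta+3T\varepsilon+1+\frac{2\theta T}K=\mathcal O\Big(\frac{\Lambda^4Nm}{z^2}\Big)+\frac{4(z-\kappa)T}{K^2}.$$

The last term is zero if $z=\kappa$. If $z=z_0$, it is at most $4\Lambda^4Nm/z^2$ by (9).

Finally, $\Lambda^4Nm/z^2$ is the smaller of the last two terms of the theorem, and it is at most $z_0T/K^2\le T/K$. $\square$

### C.4 CONVERGENCE: PROOF OF COROLLARY 3.4

Condition on the past and on $g^t$. Smoothness and unbiasedness give

$$\mathbb Ef(x^{t+1})\le f(x^t)-\eta_g\langle\nabla f(x^t),\bar g^t\rangle+\frac{L\eta_g^2}2\big(\|\bar g^t\|^2+\mathbb V_t(\pi_t)\big).$$

Use $2\langle u,v\rangle=\|u\|^2+\|v\|^2-\|u-v\|^2$. Since $L\eta_g\le1$, the resulting coefficient of $\|\bar g^t\|^2$ is nonpositive, and we drop that term. Summing over $t$ and dividing by $\eta_gT/2$ proves the claim. $\square$

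## D DETAILED PROOF OF THE LOWER BOUND

We show that there is a universal constant $c_1\in(0,1/60]$ such that every $z>0$ with

$$\kappa\le z\le c_1\min\big\{K,\ (NmK^2/T)^{1/3}\big\}\tag{13}$$

yields a sequence with regret at least $zT/(16K^2)$. Appendix D.5 deduces Theorem 4.1.

### D.1 THE INSTANCE

Set

$$k=\min\{m-1,\lfloor N/576\rfloor\},\qquad M=\lfloor N/(4k)\rfloor,\qquad n=kM .$$

If $c$ is small enough, the hypotheses $m>200$ and $1\le K\le cN$ imply

$$k\ge200,\quad k\ge m/1152,\quad K\le k+1\le m,\quad M\ge144,\quad N/5\le n\le N/4 .$$

Split the clients into $n$ *sources*, $n$ *mirrors*, and $N-2n$ *background* clients. Put $\alpha=n/N$ and $\alpha_0=1-2\alpha\ge1/2$.

Divide the sources into $k$ groups of size $M$. Independently for each group $r$, assign the mirrors to the sources of that group uniformly at random, subject to each source receiving exactly $k$ mirrors. Let $\sigma_{ir}$ be the source of group $r$ assigned to mirror $i$, and let $B_i=\{\sigma_{i1},\dots,\sigma_{ik}\}$. The assignment $\sigma$ is drawn once and hidden.

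Define

$$\delta=\frac1{12\sqrt k}\ge\frac1{\sqrt n},\qquad\rho=\Big(\frac{12z\alpha_0}{\alpha K}\Big)^2\le\Big(\frac{60z}K\Big)^2\le1 .$$

Rounds are independent given $\sigma$. Background clients always return independent random signs. A round is *active* with probability $\rho$. In an inactive round, sources and mirrors return zero. In an active round, source $j$ returns an independent sign $\xi_j$, and mirror $i$ returns

$$-[y_i]+\delta\zeta,\qquad\text{where }y_i=\frac1k\sum_{j\in B_i}\xi_j .$$

Here $[y]$ is $y$ rounded toward zero to a multiple of $\delta$, and $\zeta$ is one more independent sign, shared by all mirrors. All updates lie in $[-2,2]$, and we rescale at the end.

For fixed $\sigma$ and $w$, let $U(w)$ be the second moment of the weighted sum of sources and mirrors in an active round. Then

$$\mathbb E\Big(\sum_iw_ig_i^t\Big)^2=\sum_{i\text{ background}}w_i^2+\rho\,U(w).\tag{14}$$

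For every unbiased procedure, the variance is the second moment minus $(\bar g^t)^2$. We may therefore compare procedures using (14).

### D.2 A PROCEDURE THAT KNOWS THE ASSIGNMENT

Consider the following three mutually exclusive actions.

- With probability $1-z/K$, choose $K$ background clients uniformly and give each the weight $\alpha_0/(K-z)$.
- With probability $z/(k+1)\le z/K$, choose a uniform mirror $i$. Give it the weight $(k+1)\alpha/z$, and give each source in $B_i$ a $1/k$ fraction of that weight.
- Otherwise contact nobody.

Each source lies in exactly $k$ of the sets $B_i$, so every client has mean weight $1/N$. The cost is $K$ and the size is at most $m$. Thus the procedure lies in $\mathcal U(K,m)$.

Since $\mathbb E(y_i-[y_i]+\delta\zeta)^2\le2\delta^2$, the expectation of (14) under this procedure is at most

$$\frac{\alpha_0^2}{K-z}+\rho\,\frac{2(k+1)\alpha^2\delta^2}z\le\frac{\alpha_0^2}{K^2}(K+2z+4z).\tag{15}$$

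### D.3 FEW QUERIES REVEAL LITTLE

Let $q_t$ be the expected number of sources and mirrors that the sampler contacts in round $t$, and let $q=\frac1T\sum_tq_t$. In this subsection and the next, assume $q<8z$.

Let $\mathcal F_t$ contain the sampler's choices and observations through round $t$, together with all signs and activity indicators of those rounds. Only the responses of mirrors in active rounds add information about $\sigma$.

Given $\sigma$ and the chosen set, $y_i$ is an average of $k$ fresh signs. The integer $[y_i]/\delta$ therefore has second moment at most $144$. Adding an independent uniform variable on $[-\frac12,\frac12]$ and comparing with a Gaussian bounds its entropy by

$$\tfrac12\ln\big(2\pi e(144+\tfrac1{12})\big)<4 .$$

Further conditioning only reduces entropy, and the activity of a round is independent of the chosen set. The chain rule gives

$$I(\sigma;\mathcal F_t)\le4\rho qT\le32\cdot3600\,\frac{z^3T}{K^2}\le\frac{nk}{36}.$$

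The last step uses (13), $nk\ge Nm/5760$ and a sufficiently small $c_1$.

By $n!\ge(n/e)^n$ and $k!\le e\sqrt k\,(k/e)^k$,

$$H(\sigma)=k\ln\frac{n!}{(k!)^M}\ge nk\Big(\ln M-\frac{\ln(e\sqrt k)}k\Big)\ge nk\Big(\ln M-\frac1{36}\Big).$$

It follows that

$$\sum_{i,r}H(\sigma_{ir}\mid\mathcal F_{t-1})\ge H(\sigma\mid\mathcal F_{t-1})\ge nk\Big(\ln M-\frac1{18}\Big).$$

Let $v_{ir}$ be the total variation distance between the law of $\sigma_{ir}$ given $\mathcal F_{t-1}$ and the uniform law on its group. Pinsker's and Jensen's inequalities give

$$\frac1{nk}\sum_{i,r}\mathbb E[v_{ir}]\le\frac16.\tag{16}$$

### D.4 AN UNINFORMED SAMPLER CANNOT CANCEL THE SOURCES

Fix $\sigma$ and $(S,w)$. In this subsection, $i$ ranges over mirrors and $j$ over sources. Let $W=\sum_iw_i$, and let $l$ be the number of sources in $S$.

In an active round, the weighted sum of sources and mirrors is $X+Y+\delta W\zeta$, where

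$$X=\sum_jx_j\xi_j,\qquad x_j=w_j-\frac1k\sum_{i:\,j\in B_i}w_i,\qquad Y=\sum_iw_i(y_i-[y_i]).$$

We have $|Y|\le\delta W$ and $U=\mathbb E(X+Y)^2+\delta^2W^2$. Consequently,

$$\delta W\le\sqrt U,\qquad\|x\|_2\le\sqrt{\mathbb E(X+Y)^2}+\delta W\le\sqrt{2U}.$$

Summing $x_j$ over the sampled sources and applying Cauchy–Schwarz gives

$$\sum_jw_j\le\sqrt{2lU}+\frac1k\sum_iw_i|B_i\cap S|.\tag{17}$$

Now take $(S,w)=(S^t,w^t)$. Given $\mathcal F_{t-1}$, this pair is independent of $\sigma$, so

$$\mathbb E\big[|B_i\cap S|\ \big|\ \mathcal F_{t-1},S,w\big]\le\frac lM+\sum_rv_{ir}.$$

Also, every weight has conditional mean $1/N$ given $\mathcal F_{t-1}$. Taking expectations in (17) and using (16),

$$\alpha\le\mathbb E\sqrt{2lU}+\mathbb E[Wl/n]+\alpha/6 .$$

Since $Wl/n\le W\sqrt{l/n}\le\delta W\sqrt l\le\sqrt{lU}$, Cauchy–Schwarz gives

$$\tfrac56\alpha\le(1+\sqrt2)\sqrt{q_t\,\mathbb EU(w^t)}.$$

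Hence $\mathbb EU(w^t)\ge\alpha^2/(9q_t)$. By Jensen's inequality,

$$\frac1T\sum_t\rho\,\mathbb EU(w^t)\ge\frac{\rho\alpha^2}{9q}=\frac{\alpha_0^2}{K^2}\cdot\frac{16z^2}q.\tag{18}$$

### D.5 PROOF OF THEOREM 4.1

For any value of $q$, the sampler contacts at most $K+\kappa-q_t$ background clients in round $t$ in expectation. Their total weight has mean $\alpha_0$. Cauchy–Schwarz and convexity give

$$\mathbb E\sum_{i\text{ background}}(w_i^t)^2\ge\frac{\alpha_0^2}{K+\kappa-q_t}\ge\frac{\alpha_0^2}{K^2}(K-\kappa+q_t).$$

Combine this with (14), (15), (18) and $\kappa\le z$. Averaged over the instance, the regret is at least

$$\frac{\alpha_0^2T}{K^2}\Big(q-7z+\frac{16z^2}q\mathbf 1_{\{q<8z\}}\Big)\ge\frac{\alpha_0^2\,zT}{K^2},$$

because $q+16z^2/q\ge8z$.

Halving the updates places them in $[-1,1]$ and leaves regret at least $zT/(16K^2)$. The instance is generated independently of the sampler, so some fixed sequence attains this bound.

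It remains to choose $z$. Take $c\le c_1$. If the right side of (13) is at least $\kappa$, set $z$ equal to it. This gives the minimum of the first two terms of the theorem.

Otherwise put $T'=\lfloor c_1^3NmK^2/\kappa^3\rfloor$. Since $\kappa\le c_1K$, we have $1\le T'\le T$. Run the construction for $T'$ rounds with $z=\kappa$, and use zero updates afterward. The regret is at least

$$\frac{\kappa T'}{16K^2}\ge\frac{c_1^3Nm}{32\kappa^2}.\qquad\square$$

## E FURTHER DISCUSSIONS

### E.1 NEGATIVE WEIGHTS PREVENT LEARNING

**Proposition E.1.** *Let $\lambda$ be uniform, $d\ge N$, $2\le K\le N/4$, $m=N$ and $\kappa=0$. If both the sampler and the benchmark may use negative weights, then every sampler has regret at least $T/(8K)$ on some fixed sequence of updates of norm at most one.*

*Proof.* Let $\epsilon=1/\sqrt{9T}$, and let $e_1,\dots,e_N$ be orthonormal. In every round put $g_i=e_i$ for $i<N$, and $g_N=\frac\epsilon N\sum_{i<N}e_i$.

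The weight vector $v$ that puts $1/\epsilon+1/N$ on client $N$ and zero elsewhere gives the exact average. So does $N\lambda-(N-1)v$. Using the latter with probability $1/N$, and $v$ otherwise, is unbiased, costs at most two and has variance zero.

By Cauchy–Schwarz, every sampler satisfies

$$\sum_{i<N}\mathbb E(w_i^t-1/N)^2\ge\frac{(1-1/N)^2}K-\frac1N\ge\frac1{2K}.$$

Suppose that $\epsilon^2\,\mathbb E(w_N^t-1/N)^2\le1/(8K)$ in every round. The triangle inequality in $L^2$ then gives expected variance at least $1/(8K)$ in every round, which proves the claim.

Otherwise, choose a round where this fails and replace $g_N$ by $e_N$ in that round only. The expected variance in that round is at least $9T/(8K)$, while the benchmark's total is at most $T/K$. $\square$

### E.2 LEARNING UNDER A HARD CAP

When the weights sum to one, a standard bandit argument gives sublinear regret without any full rounds. We do not claim that this bound is tight.

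**Proposition E.2.** *Let $N\ge2$, and let $\mathcal C$ be the set of procedures with $|S|\le K$ and $\sum_iw_i=1$ almost surely. There is a sampler that uses only procedures in $\mathcal C$ and has regret at most $4N\sqrt{T\ln N}$ against $\mathcal C$ on every fixed sequence of updates of norm at most one.*

*Proof.* The matrices $Q=\mathbb E_\mu[ww^\top]$, for $\mu\in\mathcal C$, form a compact convex subset of the simplex on $N^2$ entries. Discard the entries that vanish on the whole subset. Up to a term independent of $\mu$, the variance is $\langle Q,Z_t\rangle$, where $Z_{t,ij}=1+\langle g_i^t,g_j^t\rangle\in[0,2]$.

Play a procedure with matrix $Q_t$, and form the estimate

$$\hat Z_{t,ij}=Z_{t,ij}\,w_i^tw_j^t/Q_{t,ij}.$$

It is observable, nonnegative and unbiased. Entropic mirror descent with step $u$ keeps all remaining entries positive. For nonnegative losses it satisfies the standard inequality (see Audibert et al., 2014)

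$$\sum_t\langle Q_t-Q,\hat Z_t\rangle\le\frac{2\ln N}u+\frac u2\sum_{t,i,j}Q_{t,ij}\hat Z_{t,ij}^2 .$$

Since $w_i^tw_j^t\le1$, each summand on the right has expectation at most $4$. Taking $u=\sqrt{\ln N/(N^2T)}$ finishes the proof. $\square$
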